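# A Closed-Loop Separation Theorem for Joint Sensor and Actuator Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sparse sensor and actuator schedule can replace full sensing and actuation under *every* feedback controller. The plant is a known linear system on a finite horizon, possibly unstable or time-varying. We prove an exact separation principle: the scheduled and full systems can emulate each other through causal interfaces if and only if the sensor and actuator schedules satisfy two independent families of matrix inequalities. We then construct, in deterministic polynomial time, weighted schedules with at most $\lceil c\nu/\epsilon^2\rceil$ active devices of each kind at every step. Here $\nu$ is a rate computed from the Kalman filter or its dual. One interface transfers all linear controllers to such a schedule and increases no closed-loop singular value by more than a factor $e^{\epsilon}$. For every plant, semidefinite programming and rounding give accuracy $\epsilon+\eta$ with budgets within a factor $O(\eta^{-2})$ of the smallest possible at accuracy $\epsilon\le1$. For time-invariant plants under standard Riccati assumptions, a fixed weighted selection suffices, and its size is bounded through a sum of Hankel singular values. For unweighted schedules, we approximate the joint output-feedback $\mathcal H_\infty$ problem when the budgets dominate the rates of its convex relaxation.

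**Keywords:** Sparse Sensor and Actuator Scheduling; Separation Principle; Output Feedback; Spectral Sparsification.

## 1 Introduction

Large networked systems often have more sensors and actuators than can be used at once. A schedule decides which devices are active at each time. Ideally, a controller designed for the fully equipped system would keep its performance when most devices are switched off.

Siami and Jadbabaie [1], building on [2], showed that sensors and actuators can be scheduled separately, with a constant *average* number active, while the Hankel singular values are nearly preserved. Their guarantee is open-loop and concerns one instant. If the state matrix is zero, for example, it is met by a schedule that is idle at all steps but one. They also ask for the minimum numbers of devices, and for a bound that holds at each time.

Other work treats parts of this problem. Hard per-step budgets are studied in [3], with a guarantee of controllability. Sensor selection for LQG control is studied in [4]. In continuous time, fast switching attains a convex bound for Kalman filter scheduling [5]. Balanced truncation is used in [6] to select fixed sensors and actuators, with bounds that grow with the number of candidates and exponentially with the number selected. Online row sampling [7] approximates all partial sums of a Gramian, but bounds only the total number of samples. See [8] for a recent survey.

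In this paper, we prove a separation theorem for the closed loop. We identify two sequences of Gramians whose approximation is necessary and sufficient for a schedule to emulate the full system (Theorem 4). Necessity holds even when the interface between plant and controller is nonlinear and couples sensing with actuation, so separate design loses nothing. We approximate these Gramians under hard per-step budgets (Theorem 2). For each plant, we determine the smallest budgets up to a factor $O(\eta^{-2})$, allowing a slack $\eta$ in accuracy (Theorem 3). Corollary 5 combines these results. Sections 6 and 7 treat time-invariant plants and unweighted schedules.

Our interfaces play the role of the virtual sensors and actuators of fault-tolerant control [9], and Theorem 4 is in the spirit of Blackwell's comparison of experiments [10]. The main tools are Arveson's distance formula [11] and a rounding theorem of Kadison–Singer type, which we prove in the form required.

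## 2 Preliminaries and Definitions

### 2.1 Mathematical Notations

We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, and $[N]=\{1,\dots,N\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. A matrix acting on signals is *causal* if it is block lower triangular.

The letters $c,c_0,c_1$ denote absolute constants. All algorithms are deterministic. Running time is counted in real arithmetic, with symmetric eigendecompositions allowed.

### 2.2 Linear Systems and Closed-Loop Gramians

For $k=0,\dots,t-1$, consider the $n$-state system

$$
\begin{aligned}
x(k+1)&=A_kx(k)+B_k\Lambda(k)u(k)+F_kw(k), & x(0)&=\Sigma_0^{1/2}w(-1),\\
y(k)&=\Gamma(k)C_kx(k)+v(k),\\
z(k)&=H_kx(k), & z(t)&=\Pi_t^{1/2}x(t).
\end{aligned}
$$

Here $w$ is the disturbance, $v$ is the measurement noise, and $z$ is the regulated output. As in [1], a schedule scales the channels:

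$$\Gamma(k)=\operatorname{diag}\big(\sqrt{s_i(k)}\big),\qquad \Lambda(k)=\operatorname{diag}\big(\sqrt{a_j(k)}\big).$$

The weights $s,a$ are nonnegative, and a device is *active* when its weight is positive. A sensor weight multiplies the precision of a reading, and an actuator weight divides the price of effort. The *full system* has $s=a=\mathbf 1$.

Stacking the signals gives

$$z=\mathcal Gw+\mathcal R\Lambda u,\qquad y=\Gamma(\mathcal Ow+\mathcal N\Lambda u)+v,\tag{1}$$

where $\mathcal N$ is strictly causal. Let $o_{ik}^\top$ be the rows of $\mathcal O$ and $r_{jk}$ the columns of $\mathcal R$. For $0\le k\le t$, define the *closed-loop Gramians*

$$\mathcal Q_s(k)=I+\sum_{l<k}\sum_i s_i(l)\,o_{il}o_{il}^\top,\qquad \mathcal P_a(k)=I+\sum_{l\ge k}\sum_j a_j(l)\,r_{jl}r_{jl}^\top .$$

The *sensing rate* and *actuation rate* are

$$\nu_s(k)=\sum_i s_i(k)\,o_{ik}^\top\mathcal Q_s(k+1)^{-1}o_{ik},\qquad \mu_a(k)=\sum_j a_j(k)\,r_{jk}^\top\mathcal P_a(k)^{-1}r_{jk}.$$

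For standard Gaussian $w$ and $v$, the matrix $\mathcal Q_s(k+1)^{-1}$ is the covariance of $w$ given $y(0),\dots,y(k)$. Thus $\nu_s(k)$ is the Kalman filter's mean squared error in estimating $\Gamma(k)C_kx(k)$.

The rate also equals $\sum_i(1-\lambda_i)$, where $\lambda_i\in(0,1]$ are the eigenvalues of $\mathcal Q_s(k+1)^{-1}\mathcal Q_s(k)$. Hence it is at most twice the information, in nats, gained at step $k$, and

$$\nu_s(k)\le\operatorname{rank}\big(\mathcal Q_s(k+1)-\mathcal Q_s(k)\big)\le\min\{n,\ \text{number of sensors active at }k\}.\tag{2}$$

Transposition and time reversal exchange $(\mathcal O,s,\mathcal Q,\nu)$ with $(\mathcal R^\top,a,\mathcal P,\mu)$. We call this *duality*, and we give constructions for sensors only.

### 2.3 Closed-Loop Performance Metrics

A causal controller $u=\mathcal K(y)$ determines a closed-loop map $\mathcal T:(w,v)\mapsto(z,u)$. For linear $\mathcal K$, the $\mathcal H_\infty$ cost is $\|\mathcal T\|$ and the LQG cost is $\|\mathcal T\|_F^2$. We will control all singular values of $\mathcal T$, using the following classical result.

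**Lemma 1** (Arveson [11], Parrott [12]). Let $U=[U_0\cdots U_{t-1}]$ have full column rank. Let $V$, with block rows $V_0,\dots,V_{t-1}$, have full row rank. Let $E_k$ and $E_k'$ be the orthogonal projections onto $\bigcap_{l\ge k}\ker U_l^\top$ and $\bigcap_{l<k}\ker V_l$. Then, for every $T_0$,

$$\min_{X\text{ causal}}\|T_0+UXV\|=\max_{0\le k\le t}\|E_kT_0E_k'\|.$$

When $U^\top U=I$ and $VV^\top=I$, this is the triangular completion theorem, and a minimizer is built block by block in polynomial time. The general case follows by absorbing causal Cholesky factors into $X$.

## 3 Matrix Sparsification for All Partial Sums

The closed-loop Gramians are partial sums of rank-one matrices. We must approximate all of them while limiting the number of terms taken from each time step.

**Theorem 1.** Let $v_1,\dots,v_N$ be vectors, let $x\in[0,1]^N$ and $\eta>0$, and let $0\prec Q_1\preceq\dots\preceq Q_N$. Suppose that $\tau_i:=v_i^\top Q_i^{-1}v_i\le\eta$ for all $i$. Split $[N]$ into consecutive groups. One can compute in polynomial time a vector $\xi\in\{0,1\}^N$ such that:

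- $\xi_i=x_i$ whenever $x_i\in\{0,1\}$;
- each group $G$ contains at most $\lceil\sum_{i\in G}x_i\rceil$ ones;
- for an absolute constant $c_0\ge1$ and all $k$,

$$\pm\sum_{i\le k}(\xi_i-x_i)v_iv_i^\top\preceq c_0\Big(\eta Q_k+\frac1\eta\sum_{i\le k}x_i\tau_iv_iv_i^\top\Big).\tag{3}$$

The algorithm has three layers. Lemma 2 signs several families of vectors at once, each at its own scale. Lemma 3 reduces partial sums to such families. The last layer rounds one binary digit at a time, as in [13].

For a single family, existence in Lemma 2 is due to Kyng, Luh and Song [15], who extended [14]. Polynomial-time walks were found in [16–19]. Our proof follows their strategy of moving along directions of negative curvature of a resolvent potential. We arrange it so that each family uses only a fraction of the available directions.

**Lemma 2.** For $j\in[J]$, let the vectors $v_{1j},\dots,v_{Nj}$ satisfy $\sum_i|v_{ij}|^2v_{ij}v_{ij}^\top\preceq\sigma_j^2I$ with $\sigma_j>0$. Let $\theta_j>0$ and $\sum_j\theta_j\le1$. In time polynomial in the input size and $\max_j1/\theta_j$, one can find signs $\xi_i$ such that

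$$\Big\|\sum_i\xi_iv_{ij}v_{ij}^\top\Big\|\le86\,\sigma_j/\sqrt{\theta_j}\qquad\text{for all }j.$$

**Proof.** Scale so that $\sigma_j=1$, which gives $|v_{ij}|\le1$. Each $j$ defines two *blocks*, one for each $e\in\{\pm1\}$. We suppress the block index.

All blocks share a point $x\in[-1,1]^N$. Each block has its own variables $u_i$ and its own constant $b=900/\theta_j$. Put

$$X=\Big((2\sqrt{2b}+1)I-\sum_iu_iv_iv_i^\top\Big)^{-1},\qquad p_i=v_i^\top Xv_i,$$

$$\psi_i=2-x_i^2,\qquad g_i=u_i-ex_i-b\psi_ip_i .$$

Call $i$ *free* if $|x_i|<1$. Call it *live* in a block if it is free, $v_i\ne0$ and $u_i<1$. Only free $x_i$ and live $u_i$ will move. We maintain $X\succ0$, and $g_i>0$ for live $i$.

An index that stops being live satisfies $u_i\ge ex_i$ from then on. When no free index remains, we therefore have

$$e\sum_ix_iv_iv_i^\top\preceq(2\sqrt{2b}+1)I\preceq86\,\theta_j^{-1/2}I,$$

as required.

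Start from $x=0$ and $u_i=\sqrt{2b}\,|v_i|^2+1/N$. Then $0\prec X\preceq I/\sqrt{2b}$ and $g_i\ge1/N$. We decrease the potential

$$\Psi=\sum_{\text{blocks}}\Big(\operatorname{tr}X+\sum_{i\text{ live}}\frac1{g_i}\Big)-|x|^2 .$$

For live $i$ we have $g_i<2$ and $b\psi_ip_i<2$. Put

$$\alpha_i=g_i^{-2}\ge\tfrac14,\qquad W=X\Big(I+b\sum_{i\text{ live}}\alpha_i\psi_iv_iv_i^\top\Big)X.$$

Then $\partial\Psi/\partial u_i=v_i^\top Wv_i-\alpha_i$.

*Case 1: some live index has $v_i^\top Wv_i>2\alpha_i$.* Decreasing $u_i$ decreases $\Psi$ at rate at least $1/4$.

*Case 2: no such index exists.* Suppose that $m\ge1$ indices are free. Dots denote derivatives along a line with direction $(\dot x,\dot u)$. In each block put

$$\|\zeta\|_*^2=\sum_{i\text{ live}}\alpha_ip_i\zeta_i^2,\qquad S=\sum_{i\text{ live}}\dot u_iv_iv_i^\top,\qquad q=\operatorname{tr}(WSXS).$$

As a quadratic form in $\dot u$, $q$ is positive semidefinite, and its diagonal entries are $p_i\,v_i^\top Wv_i\le2\alpha_ip_i$. Its trace relative to $\|\cdot\|_*^2$ is thus at most $2m$. It follows that

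$$q\le(4/\theta_j)\|\dot u\|_*^2=(b/225)\|\dot u\|_*^2\tag{4}$$

on a subspace of codimension less than $\theta_jm/2$. These codimensions sum to less than $m$.

The equations $\dot g_i=0$, for live $i$, are as many as the live variables $u_i$. Some nonzero direction therefore satisfies these equations and (4) in every block. Fix such a direction.

We have $\dot p_i=v_i^\top XSXv_i$, so Cauchy–Schwarz gives $\dot p_i^2\le p_i\,v_i^\top XSXSXv_i$. Hence

$$b\sum_{i\text{ live}}\alpha_i\psi_i\dot p_i^2/p_i\le q.\tag{5}$$

The equation $\dot g_i=0$ reads

$$\dot u_i=(e-2bx_ip_i)\dot x_i+b\psi_i\dot p_i.\tag{6}$$

Since $|e-2bx_ip_i|\le5$ and $b\psi_ip_i^2\le4/b$, we obtain

$$\|\dot u\|_*\le5\|\dot x\|_*+2\sqrt{q/b}\le5\|\dot x\|_*+\tfrac2{15}\|\dot u\|_*.$$

Thus $\|\dot u\|_*\le6\|\dot x\|_*$ in every block. In particular $\dot x\ne0$, and (4) gives $6q\le b\|\dot x\|_*^2$. By (5), the contribution of a block to $\ddot\Psi$ is

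$$
\begin{aligned}
2q-2b\|\dot x\|_*^2-4b\sum_{i\text{ live}}\alpha_ix_i\dot x_i\dot p_i
&\le2q-2b\|\dot x\|_*^2+4\sqrt{bq}\,\|\dot x\|_*\\
&\le6q-b\|\dot x\|_*^2\le0 .
\end{aligned}
$$

Normalize $|\dot x|=1$ and choose the orientation with $\dot\Psi\le0$. Then $\ddot\Psi\le-2$.

*Running time.* The initial potential is polynomially bounded, and $\Psi\ge-N$. As long as $\Psi$ does not increase, $\|X\|$ and all $1/g_i$ are polynomially bounded. So are the first three derivatives of $\Psi$ on a ball of inverse-polynomial radius. By (5) and (6), so is $|\dot u|$ in Case 2.

In either case, take a sufficiently short step of inverse-polynomial length. Stop early if an index ceases to be free or live. A full step decreases $\Psi$ by an inverse polynomial. An interrupted step retires a variable and does not increase $\Psi$. The walk therefore ends after polynomially many steps. ∎

**Lemma 3.** Call $(v_i,Z_i)_{i\in[N]}$ *admissible* if $0\prec Z_1\preceq\dots\preceq Z_N$ and

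$$\sum_{i\le k}\ell_iv_iv_i^\top\preceq Z_k\quad\text{for all }k,\qquad\text{where }\ell_i=v_i^\top Z_i^{-1}v_i .$$

Given four admissible families, one can find common signs in polynomial time such that $\pm\sum_{i\le k}\xi_iv_iv_i^\top\preceq c_1Z_k$ for all $k$, in each family.

**Proof.** Fix a family. Put $Y_0=Z_1$ and

$$Y_k=(1+k/N)Z_k+\sum_{i\le k}\ell_iv_iv_i^\top .$$

Then $Z_k\preceq Y_k\preceq3Z_k$, and $\Delta_i:=Y_i-Y_{i-1}\succ\ell_iv_iv_i^\top$.

Let $R_i=(Y_i^{-1}Y_{i-1})^{1/2}$. In a suitable basis, $Y_i=I$, $Y_{i-1}=R_i^2$, and $R_i$ is diagonal with entries $r\in(0,1)$. For a sequence of vectors $f=(f_0,\dots,f_N)$, define

$$f_i^\pm=(I\pm R_i)^{-1}(f_i\pm R_if_{i-1}).$$

Working in that basis gives

$$|f_i|_{Y_i}^2-|f_{i-1}|_{Y_{i-1}}^2=(f_i^+)^\top\Delta_if_i^-,\qquad |f_i^+|_{Y_i}\le|f_i|_{Y_i}+|f_{i-1}|_{Y_{i-1}}.\tag{7}$$

For $\lambda\ge1$, let

$$\mathcal E_\lambda(f)=|f_0|_{Y_0}^2+\frac12\sum_i\Big(\lambda|f_i^+|_{\Delta_i}^2+\lambda^{-1}|f_i^-|_{\Delta_i}^2\Big).$$

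By (7), $|f_k|_{Y_k}^2\le\mathcal E_\lambda(f)$ for all $k$. Thus $\mathcal E_\lambda$ is a squared Euclidean norm on sequences. In this norm, the functional $L_i(f)=v_i^\top f_i^+$ satisfies $\|L_i\|^2\le4\ell_i$, and

$$\sum_i\|L_i\|^2L_i(f)^2\le4\sum_i|f_i^+|^2_{\Delta_i}\le\frac8\lambda\,\mathcal E_\lambda(f).$$

Apply Lemma 2 to these functionals, for all four families and all $\lambda=2^j$ with $0\le j\le\lceil\log_2N\rceil$. Use $\theta=1/(8(j+1)^2)$. The resulting signs satisfy

$$\Big|\sum_{i\le N}\xi_iL_i(f)L_i(g)\Big|\le688\,(j+1)2^{-j/2}\sqrt{\mathcal E_\lambda(f)\,\mathcal E_\lambda(g)}.\tag{8}$$

Now fix $k$ and a vector $\phi$ with $|\phi|_{Y_k}=1$. Define a sequence $f=f^\lambda$ by

$$f_k=\phi,\qquad f_i^-=\lambda f_i^+\ \ (i\le k),\qquad f_i^-=-\lambda f_i^+\ \ (i>k).$$

These equations can be solved backward and forward from $k$. Indeed, in the diagonal basis and after clearing denominators, the unknown has coefficient $r(1+r+\lambda(1-r))$ or $1+r+\lambda(1-r)$, respectively. By (7),

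$$|f_0|^2_{Y_0}+\lambda\sum_{i\le k}|f_i^+|^2_{\Delta_i}=1,\qquad\lambda\sum_{i>k}|f_i^+|^2_{\Delta_i}\le1.$$

Hence $\mathcal E_\lambda(f^\lambda)\le2$ and $\mathcal E_\lambda(f^{2\lambda})\le4$.

Put $S_\lambda=\sum_{i\le k}\xi_iL_i(f^\lambda)^2$. The sequence $f^1$ equals $\phi$ up to index $k$, so $S_1=\sum_{i\le k}\xi_i(v_i^\top\phi)^2$. This is the quantity to be bounded.

The difference $f^\lambda-f^{2\lambda}$ vanishes at $k$. Let $g$ equal this difference up to $k$ and zero afterward. Then $g_i^\pm=0$ for $i>k$, and

$$S_\lambda-S_{2\lambda}=\sum_{i\le N}\xi_iL_i(g)\,L_i(f^\lambda+f^{2\lambda}).$$

Both arguments have $\mathcal E_\lambda\le(\sqrt2+2)^2<12$. By (8), these differences have a bounded sum over $j$.

For the last scale, $\lambda\ge N$. Separating the indices with $\ell_i\le1/N$ from the rest gives

$$|S_\lambda|\le\sum_{\ell_i\le1/N}8\ell_i+N\sum_{i\le k}\ell_iL_i(f^\lambda)^2\le8+N/\lambda\le9.$$

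Thus $|S_1|$ is bounded by an absolute constant. Since $Y_k\preceq3Z_k$, the lemma follows. ∎

**Proof of Theorem 1.** Append a zero vector to each group, with a value $x_i$ that brings the group sum up to its ceiling. Let $Z_k$ be the matrix in parentheses in (3). Then

$$\ell_i:=v_i^\top Z_i^{-1}v_i\le\tau_i/\eta\le1,\qquad V_k(x):=\sum_{i\le k}x_i\ell_iv_iv_i^\top\preceq Z_k .$$

We keep $Z_k$ and $\ell_i$ fixed while changing $x$.

Choose the least $b$ with $2^b\ge N$. Round all partial sums of $x$ down to multiples of $2^{-b}$. Each coordinate stays in $[0,1]$ and moves by less than $1/N$. Since $v_iv_i^\top\preceq Z_i$, the error in (3) is at most $Z_k$, and now $V_k(x)\preceq2Z_k$.

For $r=b,\dots,1$, suppose that $x$ consists of multiples of $2^{-r}$ and that $V_k(x)\preceq\beta_rZ_k$ for all $k$, where $\beta_b=2$. Pair consecutively the indices at which $2^rx_i$ is odd, using a dummy zero vector if one is left over.

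Form four families indexed by the pairs: the vectors $v_i$ and the vectors $\sqrt{\ell_i}\,v_i$, taken at the first members and at the second members. Every paired index has $2^rx_i\ge1$, so all four families are admissible with the matrices $\sqrt{2^r\beta_r}\,Z_i$.

Take the signs from Lemma 3. Add $2^{-r}$ times the sign to the first member of each pair, and subtract it from the second. Now $x\in[0,1]^N$ consists of multiples of $2^{1-r}$. Both $\sum_{i\le k}x_iv_iv_i^\top$ and $V_k(x)$ change by at most $2c_12^{-r/2}\sqrt{\beta_r}\,Z_k$.

We may therefore take $\sqrt{\beta_{r-1}}=\sqrt{\beta_r}+c_12^{-r/2}$. The $\beta_r$ stay bounded, and summing the errors proves (3).

Coordinates equal to $0$ or $1$ never move. Each scalar partial sum moves in total by less than $2^{-b}+\sum_{r=1}^b2^{-r}=1$. At the ends of groups these sums are integers both before and after rounding, so they are unchanged. ∎

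## 4 Joint Sparse S/A Scheduling Problems in Closed Loop

A joint sensor and actuator (S/A) schedule should be invisible to the controller. To formalize this, we place an *interface* between them. At time $k$ it reads $y(k)$, sends $\hat y(k)$ to the controller, receives a command $\hat u(k)$, and applies $u(k)$. Each output may be any deterministic function of what the interface has read so far.

Let $(s^\circ,a^\circ)$ be reference weights, with scalings $\Gamma^\circ,\Lambda^\circ$. Define

$$\hat v=\hat y-\Gamma^\circ(\mathcal Ow+\mathcal N\Lambda^\circ\hat u),\qquad\hat z=\mathcal Gw+\mathcal R\Lambda^\circ\hat u .$$

By (1), the controller sees exactly the reference system, driven by $(w,\hat v)$ and producing $(\hat z,\hat u)$.

**Definition 1.** The schedule $(s,a)$ *emulates* $(s^\circ,a^\circ)$ with losses $\alpha,\beta\ge1$ if some interface guarantees

$$|w|^2+|\hat v|^2\le\alpha\big(|w|^2+|v|^2\big),\qquad|z-\rho|^2+|u|^2\le\beta\big(|\hat z-\rho|^2+|\hat u|^2\big)\tag{9}$$

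for all $w,v,\hat u$ and all target trajectories $\rho$.

The first inequality bounds the disturbance and noise that the controller perceives. The second bounds the true cost by the cost that it perceives.

**Definition 2.** We call $(s,a)$ an *$(\epsilon,d_s,d_a)$-joint S/A schedule* if at most $d_s$ sensors and $d_a$ actuators are active at every time, and if $(s,a)$ and the full system emulate each other with losses $(e^\epsilon,e^\epsilon)$.

As in [1], the requirement is two-sided, which rules out gaining performance by inflating the weights. We ask how small $d_s$ and $d_a$ can be, how to find such schedules, and whether the two sides must be designed together.

## 5 A Weighted Joint Sparse S/A Schedule

**Definition 3.** We call $s$ an *$(\epsilon,d)$-sensor schedule* if at most $d$ sensors are active at every time and

$$e^{-\epsilon}\mathcal Q_{\mathbf 1}(k)\preceq\mathcal Q_s(k)\preceq e^{\epsilon}\mathcal Q_{\mathbf 1}(k)\qquad\text{for all }k.\tag{10}$$

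An *$(\epsilon,d)$-actuator schedule* is defined in the same way with $\mathcal P_a$.

### Construction Results

**Theorem 2.** Given any weights $s^\circ$ and $0<\epsilon\le1$, one can compute in polynomial time weights $s$ such that

$$e^{-\epsilon}\mathcal Q_{s^\circ}(k)\preceq\mathcal Q_s(k)\preceq e^{\epsilon}\mathcal Q_{s^\circ}(k)\qquad\text{for all }k,$$

with at most $\lceil c\,\nu_{s^\circ}(k)/\epsilon^2\rceil$ sensors active at time $k$. The dual statement holds for actuators.

**Proof.** Put $\eta=\epsilon/(4c_0)$ and

$$\pi_{ik}=\min\big\{1,\ \eta^{-2}s_i^\circ(k)\,o_{ik}^\top\mathcal Q_{s^\circ}(k+1)^{-1}o_{ik}\big\}.$$

Discard the pairs with $\pi_{ik}=0$, which contribute nothing. Order and group the others by time.

Apply Theorem 1 with $x=\pi$ and the matrices $\mathcal Q_{s^\circ}(k+1)$. Use the vector $\sqrt{s_i^\circ(k)/\pi_{ik}}\;o_{ik}$ when $\pi_{ik}<1$, and the zero vector when $\pi_{ik}=1$. Every nonzero vector has $\tau=\eta^2\le\eta$.

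Set $s_i(k)=\xi_{ik}s_i^\circ(k)/\pi_{ik}$. Pairs with $\pi_{ik}=1$ keep their weights, so (3) gives

$$\pm\big(\mathcal Q_s(k)-\mathcal Q_{s^\circ}(k)\big)\preceq2c_0\eta\,\mathcal Q_{s^\circ}(k)=\tfrac\epsilon2\,\mathcal Q_{s^\circ}(k).$$

This implies the stated bounds. At most $\lceil\nu_{s^\circ}(k)/\eta^2\rceil$ sensors are active at time $k$. ∎

The choice $s^\circ=\mathbf 1$ gives an explicit budget. Optimizing over $s^\circ$ gives a nearly optimal one. Let $d^\star(\epsilon)$ be the value of the semidefinite program

$$\min_{s\ge0}\ \max_k\ \sum_is_i(k)\,o_{ik}^\top\mathcal Q_{\mathbf 1}(k+1)^{-1}o_{ik}\qquad\text{subject to (10)}.\tag{11}$$

**Theorem 3.** Let $\epsilon>0$ and $0<\eta\le1$. Every $(\epsilon,d)$-sensor schedule has $d\ge e^{-\epsilon}d^\star(\epsilon)$. From a solution of (11), one can compute in polynomial time an $\big(\epsilon+\eta,\ \lceil c\,e^{\epsilon}d^\star(\epsilon)/\eta^2\rceil\big)$-sensor schedule. The dual statements hold for actuators.

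**Proof.** If $s$ satisfies (10), the $k$-th sum in (11) is within a factor $e^{\pm\epsilon}$ of $\nu_s(k)$. Together with (2), this proves the lower bound. It also shows that a minimizer $s^\circ$ has $\nu_{s^\circ}(k)\le e^\epsilon d^\star(\epsilon)$. Apply Theorem 2 to $s^\circ$ with accuracy $\eta$. ∎

### Tradeoffs

A constant budget at every step is impossible for some plants, as noted in [2]. Theorem 3 identifies when it is possible. Up to a fixed slack in accuracy, a family of plants admits bounded per-step budgets exactly when the values of (11) and its actuator counterpart are bounded. The state dimension and the horizon enter the budgets only through these values.

### The separation principle

**Theorem 4.** For any weights $(s,a)$ and $(s^\circ,a^\circ)$ and any $\alpha,\beta\ge1$, the following are equivalent.

1. The schedule $(s,a)$ emulates $(s^\circ,a^\circ)$ with losses $(\alpha,\beta)$.
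2. For all $k$, $\ \mathcal Q_{s^\circ}(k)\preceq\alpha\mathcal Q_s(k)$ and $\mathcal P_{a^\circ}(k)\preceq\beta\mathcal P_a(k)$.
3. The inequalities (9) hold for an interface of the form
$$u=M_a\hat u,\qquad\hat y=M_s\big(y-\Gamma\mathcal N\Lambda u\big)+\Gamma^\circ\mathcal N\Lambda^\circ\hat u,\tag{12}$$
where $M_s$ and $M_a$ are causal matrices, $M_s$ depends only on $(\mathcal O,s,s^\circ)$, and $M_a$ depends only on $(\mathcal R,a,a^\circ)$.

When these conditions hold, $M_s$ and $M_a$ can be computed in polynomial time. Moreover, there are matrices $L,R$ with $\|R\|^2\le\alpha$ and $\|L\|^2\le\beta$ that have the following property. If a causal controller, linear or not, gives the closed-loop map $\mathcal T^\circ$ on the reference system, then through (12) it gives

$$\mathcal T=L\circ\mathcal T^\circ\circ R\tag{13}$$

on the scheduled system.

**Proof.** *(1)⇒(2).* When $w,v,\hat u,\rho$ all vanish, (9) forces $\hat y=0$ and $u=0$, and hence $y=0$. By causality, the interface outputs zeros for as long as it has read only zeros.

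Fix $k$ and $w$, and take $\hat u=0$. Let $v(l)=-(\Gamma\mathcal Ow)(l)$ for $l<k$, and $v(l)=0$ afterward. By induction, $y$, $u$ and $\hat y$ vanish before time $k$. Thus $\hat v(l)=-(\Gamma^\circ\mathcal Ow)(l)$ for $l<k$. The first inequality in (9) gives

$$w^\top\mathcal Q_{s^\circ}(k)w\le\alpha\,w^\top\mathcal Q_s(k)w.$$

Next take $w=0$ and $v=0$, and fix $\rho$. Over inputs that vanish before time $k$, least squares gives

$$\min_u\big(|\mathcal R\Lambda u-\rho|^2+|u|^2\big)=\rho^\top\mathcal P_a(k)^{-1}\rho .$$

Let $\hat u$ be the corresponding minimizer for $a^\circ$. The input $u$ produced by the interface also vanishes before $k$. The second inequality in (9) therefore gives $\rho^\top\mathcal P_a(k)^{-1}\rho\le\beta\,\rho^\top\mathcal P_{a^\circ}(k)^{-1}\rho$. Inverting this matrix inequality completes the proof of (2).

*(2)⇒(3).* Substituting (1) into (12) shows that

$$(w,\hat v)=R\,(w,v),\qquad(z-\rho,u)=L\,(\hat z-\rho,\hat u),\tag{14}$$

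where

$$R=\begin{bmatrix}I&0\\(M_s\Gamma-\Gamma^\circ)\mathcal O&M_s\end{bmatrix},\qquad L=\begin{bmatrix}I&\mathcal R(\Lambda M_a-\Lambda^\circ)\\0&M_a\end{bmatrix}.$$

Apply Lemma 1 to

$$R=\begin{bmatrix}I&0\\-\Gamma^\circ\mathcal O&0\end{bmatrix}+\begin{bmatrix}0\\I\end{bmatrix}M_s\begin{bmatrix}\Gamma\mathcal O&I\end{bmatrix}.$$

The range of $E_k'$ consists of the pairs $(w,v)$ with $v=-\Gamma\mathcal Ow$ before time $k$. For a given $w$, the least squared norm of such a pair is $w^\top\mathcal Q_s(k)w$. Its image under $E_kT_0$ has squared norm $w^\top\mathcal Q_{s^\circ}(k)w$. Hence

$$\min_{M_s\text{ causal}}\|R\|^2=\max_k\ \max_{w\ne0}\ \frac{w^\top\mathcal Q_{s^\circ}(k)w}{w^\top\mathcal Q_s(k)w}\le\alpha .$$

After time reversal, $L^\top$ has the same form as $R$. So some causal $M_a$ gives $\|L\|^2\le\beta$, and (14) implies (9). The columns of $M_s$ and the rows of $M_a$ that belong to inactive devices can be set to zero without increasing either norm.

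*(3)⇒(1)* is immediate.

Finally, close the loop by $\hat u=\mathcal K(\hat y)$. The signals $(w,\hat v,\hat y,\hat u,\hat z)$ solve the closed-loop equations of the reference system. That solution is unique because $\mathcal N$ is strictly causal. Thus $(\hat z,\hat u)=\mathcal T^\circ(w,\hat v)$, and (14) gives (13). ∎

**Corollary 5.** The pair $(s,a)$ is an $(\epsilon,d_s,d_a)$-joint S/A schedule if and only if $s$ is an $(\epsilon,d_s)$-sensor schedule and $a$ is an $(\epsilon,d_a)$-actuator schedule. For $\epsilon,\eta\in(0,1]$, the following hold.

(a) Such a schedule can be computed in polynomial time with

$$d_s=\Big\lceil\frac c{\epsilon^2}\max_k\nu_{\mathbf 1}(k)\Big\rceil,\qquad d_a=\Big\lceil\frac c{\epsilon^2}\max_k\mu_{\mathbf 1}(k)\Big\rceil .$$

(b) If any $(\epsilon,d_s,d_a)$-joint schedule exists, then two independent semidefinite programs and polynomial-time rounding produce an $\big(\epsilon+\eta,\,O(d_s/\eta^2),\,O(d_a/\eta^2)\big)$-joint schedule.

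(c) Every controller transfers from the full system to an $(\epsilon,d_s,d_a)$-joint schedule, and conversely. For linear controllers, each closed-loop singular value grows by a factor of at most $e^\epsilon$. The optimal $\mathcal H_\infty$ costs of the two systems therefore agree within $e^{\pm\epsilon}$, and the optimal LQG costs within $e^{\pm2\epsilon}$. For nonlinear controllers, the $\ell_2$ gain and the Lipschitz constant of the closed loop grow by a factor of at most $e^\epsilon$.

**Proof.** Apply Theorem 4 in both directions. Parts (a) and (b) then follow from Theorems 2 and 3. Part (c) follows from (13) and $\|L\|\|R\|\le e^\epsilon$. ∎

## 6 Periodic and Fixed Schedules for Time-Invariant Systems

**Assumption 1.** The matrices $A,B,C,F,H$ are constant. The pair $(A,F)$ is controllable, $(A,H)$ is observable, $(A,B)$ is stabilizable, and $(A,C)$ is detectable. The boundary weights satisfy $\Sigma_0\preceq\Sigma$ and $\Pi_t\preceq\Pi$, where $\Sigma\succ0$ and $\Pi\succ0$ are the stabilizing solutions of the filtering and control Riccati equations.

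Put $D=(I+C\Sigma C^\top)^{-1/2}$, $K=A\Sigma C^\top D^2$ and $A_c=A-KC$. The matrix $A_c$ is stable, and the filtering equation reads

$$\Sigma=A_c\Sigma A_c^\top+FF^\top+KK^\top.\tag{15}$$

Let $\bar\nu=\operatorname{tr}(I-D^2)$ be the steady-state sensing rate. Let $h_s$ be the sum of the Hankel singular values of

$$\Phi(\zeta)=DC(\zeta I-A_c)^{-1}\,[\,F\ \ K\,].$$

The normalized Kalman innovations are white, so $\Phi-[\,0\ \ D\,]$ is a coisometry on the unit circle. Up to sign, it is the normalized coprime factorization of $C(\zeta I-A)^{-1}F$. Hence $\|\Phi\|_\infty\le2$, and each Hankel singular value of $\Phi$ is at most $1$. The first block row of the Hankel matrix has squared Frobenius norm $\bar\nu$, so

$$\bar\nu\le h_s\le n.$$

Define $\bar\mu$ and $h_a$ in the same way from $(A^\top,H^\top,B^\top)$.

**Theorem 6.** Let Assumption 1 hold and let $0<\epsilon\le1$.

(a) For every sufficiently large $N$, there is an $N$-periodic schedule that is an $\big(\epsilon,\lceil c\bar\nu/\epsilon^2\rceil,\lceil c\bar\mu/\epsilon^2\rceil\big)$-joint S/A schedule on every horizon divisible by $N$.

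(b) There are constant weights, supported on $O((1+h_s)/\epsilon^2)$ sensors and $O((1+h_a)/\epsilon^2)$ actuators, that form a joint S/A schedule of accuracy $\epsilon$ on every horizon.

**Proof.** By Corollary 5 and duality, it suffices to prove (10). Fix $k$ and $w$, and take $u=0$. Put $\bar y(l)=Cx(l)$ and

$$E=w^\top\mathcal Q_{\mathbf 1}(k)w=|w|^2+\sum_{l<k}|\bar y(l)|^2 .$$

We show that $|w^\top(\mathcal Q_s(k)-\mathcal Q_{\mathbf 1}(k))w|\le\epsilon E/2$. The state satisfies

$$x(l+1)=A_cx(l)+Fw(l)+K\bar y(l).\tag{16}$$

By (15), this stable system has controllability Gramian $\Sigma$. Also, $|x(0)|_{\Sigma^{-1}}\le|w(-1)|$.

(a) Take $N$ so large that $A_c^N\Sigma(A_c^N)^\top\preceq\Sigma/4$. Apply Theorem 2 with accuracy $\epsilon/20$ on the horizon $N$, with initial covariance $\Sigma$. The sensing rate is then $\bar\nu$ at each step. Repeat the resulting schedule periodically.

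Let $m_j=|x(jN)|_{\Sigma^{-1}}$. Let $E_j$ be the sum of $|w(l)|^2+|\bar y(l)|^2$ over the times $l<k$ in period $j$. That period contributes an error of at most $\frac\epsilon{10}(m_j^2+E_j)$.

For completed periods, (16) gives $m_{j+1}\le m_j/2+\sqrt{E_j}$. Summing over the periods that start before $k$, we obtain

$$\sum_jm_j^2\le4\Big(m_0^2+\sum_jE_j\Big)\le4E.$$

The total error is at most $\epsilon E/2$.

(b) In a balanced realization $(A_b,B_b,C_b)$ of $\Phi$, the derivative with respect to frequency is, up to a unit scalar, the product of $C_b(\zeta I-A_b)^{-1}$ and $(\zeta I-A_b)^{-1}B_b$. On the unit circle, each factor has mean squared Frobenius norm $h_s$. By Cauchy–Schwarz,

$$\int_0^{2\pi}\|\Phi'\|_1\,d\omega\le2\pi h_s.$$

Let $\Omega(\omega)=\Phi\Phi^*$, and let $|\cdot|$ denote the matrix absolute value. Put

$$W_0=\frac1{2\pi}\int_0^{2\pi}\Omega\,d\omega+\int_0^{2\pi}|\Omega'|\,d\omega,\qquad W=(I-D^2)^2+DW_0D .$$

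These matrices are real by conjugate symmetry, and $\Omega(\omega)\preceq W_0$ for every $\omega$. Moreover,

$$\operatorname{tr}W\le2\bar\nu+8\pi h_s\le28h_s.$$

The state $x(0)$ can be reached in (16) by a past input of norm at most $|w(-1)|$. Hence $D\bar y=\Phi g$ on $[0,k)$ for a two-sided input $g$ with $|g|^2\le E$. On this interval,

$$\bar y=[\,I-D^2\ \ \ D\Phi\,]\,(\bar y,g).$$

At every frequency, this symbol times its adjoint is at most $W$. Therefore $\bar y(l)=W^{1/2}q(l)$ for $l<k$, with $\sum_l|q(l)|^2\le2E$.

Let $T=W(I+W)^{-1}$ and $\tilde q(l)=(I+W)^{1/2}q(l)$. Then

$$\bar y(l)=T^{1/2}\tilde q(l),\qquad\sum_{l<k}|\tilde q(l)|^2\le3E,\qquad\|T\|\le1,\qquad\operatorname{tr}T\le28h_s .$$

The matrix $T$ does not depend on $w$, $k$ or the horizon.

Cohen, Nelson and Woodruff [20] prove the following. For $T\succeq0$, $r\ge1$ and $0<\delta<1/2$, there is a nonnegative diagonal $S$ with $O(r/\delta^2)$ nonzero entries such that

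$$\|T^{1/2}(S-I)T^{1/2}\|\le\delta\big(\|T\|+\operatorname{tr}T/r\big).$$

Take $r=1+\lceil28h_s\rceil$ and $\delta=\epsilon/12$, and use the diagonal of $S$ as the weights at all times. The error $|\sum_{l<k}\bar y(l)^\top(S-I)\bar y(l)|$ is at most $(\epsilon/6)\cdot3E$. ∎

## 7 An Unweighted Joint Sparse S/A Schedule

Suppose now that all weights must be $0$ or $1$, with at most $d_s$ sensors and $d_a$ actuators active at each time. Here $d_s,d_a$ are positive integers and $\mathcal G\ne0$. Let $\gamma(s,a)$ be the least $\mathcal H_\infty$ cost over causal linear controllers. Let $\gamma_{\rm opt}$ be its minimum over these schedules.

Every causal linear controller can be written as $u=X(y-\Gamma\mathcal N\Lambda u)$ with $X$ causal, and conversely. Then

$$\mathcal T=\begin{bmatrix}\mathcal G&0\\0&0\end{bmatrix}+\begin{bmatrix}\mathcal R\Lambda\\I\end{bmatrix}X\begin{bmatrix}\Gamma\mathcal O&I\end{bmatrix}.$$

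Evaluating Lemma 1 as in the proof of Theorem 4 gives

$$\gamma(s,a)=\max_{0\le k\le t}\big\|\mathcal P_a(k)^{-1/2}\,\mathcal G\,\mathcal Q_s(k)^{-1/2}\big\|.\tag{17}$$

Formulas of this kind go back to [21], and convexity in device precisions to [22]. By (17), the relaxed joint problem is the semidefinite program

$$\max\ \kappa\quad\text{subject to}\quad\begin{bmatrix}\mathcal P_a(k)&\kappa\,\mathcal G\\\kappa\,\mathcal G^\top&\mathcal Q_s(k)\end{bmatrix}\succeq0\ \text{ for all }k,\tag{18}$$

over weights in $[0,1]$ whose sums at each time are at most $d_s$ and $d_a$. The next theorem rounds it. For a single Gramian, see [23] for rounding of this type.

**Theorem 7.** Let $(s^\circ,a^\circ)$ solve (18), and suppose that

$$\delta_s=4c_0\sqrt{\max_k\nu_{s^\circ}(k)/d_s}<1,\qquad\delta_a=4c_0\sqrt{\max_k\mu_{a^\circ}(k)/d_a}<1 .$$

From this solution one can compute, in polynomial time, an unweighted schedule that meets both budgets at every time and satisfies

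$$\gamma(s,a)\le\frac{\gamma_{\rm opt}}{\sqrt{(1-\delta_s)(1-\delta_a)}} .$$

**Proof.** We have $\gamma(s^\circ,a^\circ)\le\gamma_{\rm opt}$. By (17) and duality, it suffices to achieve $\mathcal Q_s(k)\succeq(1-\delta_s)\mathcal Q_{s^\circ}(k)$ for all $k$.

Let $\nu=\max_k\nu_{s^\circ}(k)$. If $\nu=0$, take $s=0$. Otherwise put $\eta=2\sqrt{\nu/d_s}$, so that $c_0\eta=\delta_s/2$. For each pair $(i,k)$, suppressing indices, define

$$m=\frac{c_0}\eta\,o^\top\mathcal Q_{s^\circ}(k+1)^{-1}o,\qquad\omega=\frac1{1+2m},$$

$$\pi=\min\big\{1,\ (1-\tfrac{\delta_s}2)(1+4m)s^\circ\big\}.$$

At each time,

$$\sum_i\pi\le(1-\tfrac{\delta_s}2)(d_s+4c_0\nu/\eta)=(1-\tfrac{\delta_s^2}4)\,d_s\le d_s .$$

Apply Theorem 1 as in the proof of Theorem 2. Use the vector $\sqrt\omega\,o$ when $\pi<1$, and zero otherwise. A nonzero vector has $\tau=\eta\omega m/c_0\le\eta$. Set $s=\xi$.

Pairs with $\pi=1$ are active and contribute at least $s^\circ oo^\top$. For the remaining pairs before time $k$, (3) gives

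$$\sum\xi\,oo^\top\succeq\sum\xi\omega\,oo^\top\succeq\sum\pi\omega(1-\omega m)\,oo^\top-\tfrac{\delta_s}2\mathcal Q_{s^\circ}(k).$$

Finally,

$$\omega(1-\omega m)=\frac{1+m}{(1+2m)^2}\ge\frac1{1+4m},$$

so each coefficient in the last sum is at least $(1-\delta_s/2)s^\circ$. Adding the identity and the pairs with $\pi=1$ proves the claim. ∎

## 8 Examples

**Example 1 (lossless networks).** Let $A$ be any orthogonal matrix. Let $C^\top C=BB^\top=I$, $F=H=I/n$, and $\Sigma_0=\Pi_t=0$. Then $\Sigma=\sigma I$ with $\sigma^2/(1+\sigma)=n^{-2}$, and

$$\bar\nu=\bar\mu=\frac{n\sigma}{1+\sigma}\le1.$$

By Theorem 6(a), $O(\epsilon^{-2})$ devices per step serve every controller, whatever the value of $n$.

If $A=I$, a fixed selection valid on all horizons needs $n$ sensors. With fewer, some direction of $w(0)$ is never observed, while $\mathcal Q_{\mathbf 1}(k)$ grows without bound in that direction. Time variation thus saves a factor of order $n$ at fixed $\epsilon$.

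**Example 2 (the order $\epsilon^{-2}$ is necessary).** Let $A=0$ and $F=I$, with one sensor $x_i+x_j$ for each $i<j$. Let $\epsilon\le1/4$ and $n\ge\epsilon^{-2}$. On the coordinates $w(0)$, the matrix $\mathcal Q_{\mathbf 1}(2)$ equals $(n-1)I+\mathbf 1\mathbf 1^\top$.

Suppose that (10) holds, with $d$ nonzero weights $s_{ij}$ at time $1$. Testing with the vector $\mathbf 1$ gives $\sum s_{ij}\ge n^2/4$. The error matrix has norm at most $4\epsilon n$ and off-diagonal entries $s_{ij}-1$, so

$$\sum_{i<j}(s_{ij}-1)^2\le8\epsilon^2n^3.$$

If $d\le n^2/8$, Cauchy–Schwarz over the active sensors gives $(n^2/8)^2\le8\epsilon^2n^3d$. In either case, $d\ge n/(512\epsilon^2)$. Since $\nu_{\mathbf 1}(k)\le n$ and $h_s\le n$, the bounds in Theorems 2 and 6 cannot be improved in order in the worst case.

## 9 Concluding Remarks

Closed-loop emulation of a fully equipped linear system is equivalent to two independent approximation problems, one for sensors and one for actuators. Both can be solved with hard per-step budgets. With a fixed slack in accuracy, these budgets are optimal for the given plant up to a constant factor. For time-invariant plants under Assumption 1, the Riccati rates bound the budgets of a periodic schedule, and sums of Hankel singular values bound the size of a fixed selection.

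The results assume a known model and a centralized interface, which is designed for a given finite horizon. The absolute constants are large, and we have not optimized them or the running time. The near-optimality in Corollary 5 concerns two-sided emulation with weights. For unweighted schedules, the guarantee requires the rate conditions of Theorem 7.
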